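# Entanglement entropies at the soft edge of a Fermi gas: monotonic for $q=1$, oscillating for every $q>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge scaling limit, the entanglement entropies of a trapped one-dimensional free Fermi gas at zero temperature are universal functions $S_q(s)$ of the position $s$ of the cut. We ask whether they always decrease when the cut moves outwards. We prove that the von Neumann entropy does, for all real $s$, whereas every Rényi entropy of order $q>1$ has infinitely many maxima and minima. The von Neumann case is marginal: as $s\to-\infty$, the slope $-S_1'$ oscillates around $1/(4|s|)$, and its minima are asymptotic to $19/(64s^4)$. The proofs rest on an exact expression for the edge entanglement Hamiltonian in terms of the spectral determinant of a quartic oscillator.

## I. Introduction

Near the boundary of a smoothly confined Fermi gas, correlations are governed by the Airy kernel of random matrix theory. Let $K_s$ be the restriction of this kernel to $(s,\infty)$. The entanglement entropies across the point $s$ are

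$$
S_q(s)={\rm Tr}\,e_q(K_s),\qquad e_q(\lambda)=\frac{\ln[\lambda^q+(1-\lambda)^q]}{1-q},
\tag{1}
$$

with $e_1(\lambda)=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$. The function $S_1$ was computed numerically for quantum fronts and traps in Refs. [1,2], and it is conjectured to describe some interacting edges too [3]. Eisler and Peschel [4] found that it grows like $\frac14\ln|s|$ towards the bulk, with small oscillations.

Calabrese, Le Doussal and Majumdar [5] obtained $2S_q(s)$ as the edge limit for an interval $[-\ell,\ell]$ in a harmonic trap with $N$ particles, where $s=\sqrt2N^{1/6}(\ell-\sqrt{2N})$. They plotted it for several $q$ and observed oscillations that strengthen with $q$. They left open whether these are related to the unusual corrections to scaling of homogeneous systems [6,7].

Their plot suggests a question that does not seem to have been raised: *for which $q\ge1$ do the oscillations reverse the slope?* The two neighbouring geometries point in opposite directions. For an interval of the uniform gas, the von Neumann entropy increases with the length, by an argument that needs translation invariance [8]. Next to a hard wall it is not monotonic [9].

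Here we answer the question for the scaling functions (1). We show that $S_1'(s)<0$ for every real $s$, and that $S_q'$ changes sign infinitely often for every $q>1$. At $q=1$ the leading oscillation is exactly as large as the mean slope, and the sign is decided by a term smaller by a factor $|s|^{-3}$. For $q>1$ we find the amplitude and phase of the oscillation of the slope. The amplitude is that of the unusual correction at a hard wall, with effective length $8|s|^{3/2}$.

The main tool is the differential operator that commutes with $K_s$ [10]. For trapped fermions, a multiple of such an operator is known to approximate the entanglement Hamiltonian in the bulk, while this approximation breaks down at a soft edge [11]. We give the exact relation at the edge. The known asymptotics of the eigenvalues and Fredholm determinants of $K_s$ [10,12] do not decide an inequality for all $s$, and we do not use them.

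Section II expresses the slope as a spectral average and derives the entanglement Hamiltonian. Section III treats the various ranges of $s$, and Sec. IV contains conclusions and open problems. Two technical estimates are proved in the appendices.

## II. Edge entropies and the quartic oscillator

Throughout we write

$$
x=-s,\quad a(y)={\rm Ai}(y+s),\quad \alpha={\rm Ai}(s),\quad \beta={\rm Ai}'(s),\quad \rho=\beta^2+x\alpha^2 .
$$

Here $\rho=\int_0^\infty a^2$ is the density at the cut.

Let $\mathcal A$ be the operator on $L^2(0,\infty)$ with kernel $a(y+y')$, and let

$$
L=-\partial_y\,y\,\partial_y+y(y-x),
\tag{2}
$$

with the condition of boundedness at $y=0$. We use the following facts from Ref. [10] (see also Theorems 2.4 and 3.5 of Ref. [13]).

- Up to a translation, $K_s=\mathcal A^2$.
- $L$ has simple eigenvalues $\chi_0<\chi_1<\dots$, and its real normalised eigenfunctions $\psi_k$ form a basis with $\mathcal A\psi_k=\sigma_k\psi_k$.
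- The eigenvalues $\lambda_k=\sigma_k^2$ of $K_s$ satisfy $d\lambda_k/ds=-\lambda_k\psi_k(0)^2$.

One has $0<\lambda_k<1$, because the Airy transform is unitary and maps $L^2(0,\infty)$ into entire functions. Also $\psi_k(0)\neq0$, by the Frobenius expansion at $y=0$. The entanglement energies are $\varepsilon_k=\ln[(1-\lambda_k)/\lambda_k]$.

Since $\langle a,\psi_k\rangle=\sigma_k\psi_k(0)$, the spectral measure of $L$ in the vector $a$ is

$$
\mu=\sum_k\mu_k\delta_{\chi_k},\qquad \mu_k=\lambda_k\psi_k(0)^2=-\frac{d\lambda_k}{ds}.
$$

The slopes are therefore

$$
w_q\equiv-S_q'(s)=\sum_k\mu_k\,e_q'(\lambda_k),\qquad w_1=\sum_k\mu_k\varepsilon_k .
\tag{3}
$$

Termwise differentiation is justified at the end of Sec. II A.

The moments $m_n=\int\chi^nd\mu=\langle a,L^na\rangle$ are explicit. The Airy equation gives

$$
La^{(j)}=-(j+1)a^{(j+1)}-jx\,a^{(j-1)}+j(j-1)a^{(j-2)},
\tag{4}
$$

so that $La=-a'$, $L^2a=(2y-x)a$ and $L^3a=-2a-(6y-x)a'$. For $Y_n=\int_0^\infty y^na^2$, integration by parts gives

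$$
3Y_1=2x\rho-\alpha\beta,\qquad 5Y_2=4xY_1+\alpha^2,\qquad 7Y_3=6xY_2+3\rho .
$$

For a polynomial $F$ it also gives

$$
\int_0^\infty Fa'^2=\int_0^\infty\Big[\tfrac12F''-(y-x)F\Big]a^2-F(0)\alpha\beta+\tfrac12F'(0)\alpha^2 .
$$

Taking scalar products of $a,\dots,L^3a$, we obtain $m_0=\rho$ and

$$
\begin{aligned}
m_1&=\tfrac12\alpha^2, & m_2&=\tfrac13x\rho-\tfrac23\alpha\beta,\\
m_3&=\rho-\tfrac12x\alpha^2, & m_4&=\tfrac7{15}x^2\rho+\tfrac4{15}x\alpha\beta+\tfrac45\alpha^2,\\
m_5&=\tfrac{10}3x\rho-\tfrac83\alpha\beta+\tfrac12x^2\alpha^2,\quad & m_6&=\big(\tfrac{31}{21}x^3+\tfrac{88}7\big)\rho-\tfrac{26}{21}x^2\alpha\beta-\tfrac47x\alpha^2 .
\end{aligned}
\tag{5}
$$

For $x>0$ we also use

$$
\nu=\frac{\chi}{2\sqrt x},\qquad \Lambda=8x^{3/2},\qquad \theta=\tfrac43x^{3/2}.
$$

By (4), $L^na$ is a linear combination of the $x^ia^{(j)}$ with $2i+j\le n$. Since $\|a^{(j)}\|^2=O(x^{j+1/2})$, for every fixed $n$ we have

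$$
\int(1+|\nu|)^n\,d\mu=O(\sqrt x),\qquad x\to\infty .
\tag{6}
$$

The value of $m_1$ shows why the question is delicate. The Bisognano–Wichmann approximation [11] is $\varepsilon_k\approx\pi\chi_k/\sqrt x$. It gives $w_1\approx\pi\alpha^2/(2\sqrt x)$, which vanishes at every zero of ${\rm Ai}$. At those points the sign depends entirely on the corrections.

### A. The connection with the quartic oscillator

Put $P(t)=t^2+x$ and $W(t)=t^3/3+xt$, and consider

$$
u''=\big(\tfrac14P^2+\chi\big)u,\qquad t\in\mathbb R .
\tag{7}
$$

By standard asymptotic theory [14,15], there is a unique solution with $u_\chi\sim e^{W/2}/|t|$ as $t\to-\infty$, and the limit

$$
T(\chi)=\lim_{t\to+\infty}t\,e^{-W/2}u_\chi(t)
$$

exists. These asymptotic relations may be differentiated. The function $T$ is entire of order $3/4$, and $\ln|T|\le{\rm const}\,(1+|\chi|)$ locally uniformly in $s$. It is the spectral determinant $T(0)\prod_n(1+\chi/\mathcal E_n)$, where $\mathcal E_n$ are the levels of $-\partial_t^2+\frac14(t^2-s)^2$.

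**Theorem 1.** *For every real $s$ and every $k$, $e^{\varepsilon_k}=T(\chi_k)$. Equivalently, the one-particle entanglement Hamiltonian is*

$$
\ln\frac{1-K_s}{K_s}=\ln T(L).
\tag{8}
$$

The Laplace transformation in the proof is of the kind that relates the $O(2)$ anharmonic oscillator to the double well [16]. The additional ingredient is the integral equation for $\psi_k$, which fixes the connection coefficient.

*Proof.* Drop the index $k$. Extend $\psi$ to $\mathbb R$ by $\sigma\psi(y)=\int_0^\infty a(y+y')\psi(y')dy'$. The extension is smooth and bounded, and it decays faster than any exponential at $+\infty$. Define

$$
F(t)=\int_0^\infty e^{ty}\psi\,dy\quad(t\in\mathbb R),\qquad G(t)=\int_{-\infty}^0e^{ty}\psi\,dy\quad(t>0).
$$

The equation $L\psi=\chi\psi$ becomes $F''-PF'-tF=\chi F$. Hence $\phi=e^{-W/2}F$ solves (7), and so does

$$
u(t)=\sigma^{-1}\phi(t)-\phi(-t).
$$

For $t>0$, the identity $\int_{\mathbb R}e^{tz}{\rm Ai}(z)dz=e^{t^3/3}$ gives $F(t)+G(t)=\sigma^{-1}e^{W(t)}F(-t)$. Therefore

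$$
u(-t)=e^{-W(t)/2}G(t),\qquad
u(t)=(\sigma^{-2}-1)e^{W(t)/2}F(-t)-\sigma^{-1}e^{-W(t)/2}G(t).
$$

Both $G(t)$ and $F(-t)$ are asymptotic to $\psi(0)/t$ as $t\to+\infty$. The first formula then shows that $u=\psi(0)u_\chi$, and the second that $T(\chi)=\sigma^{-2}-1$. ∎

It follows that $|\varepsilon_k|\le{\rm const}\,(1+|\chi_k|)$ locally uniformly in $s$, the lower bound coming from $\|K_s\|<1$. For $q>1$ the function $e_q'$ is bounded. Moreover, $m_2$ is locally bounded and $\chi_k\to\infty$ locally uniformly. The series (3) thus converge locally uniformly, which justifies the differentiation for all $q\ge1$.

### B. Bounds on the entanglement energies

Assume $x\ge7/4$, so that $\eta\equiv x^{-3}<3/16$. Define

$$
U(t)=\frac{x-2t^2}{P^2},\qquad E(t)=\tfrac14P^2+U .
$$

We use the dimensionless variables

$$
t=\sqrt x\,\tau,\quad p=\frac1{1+\tau^2},\quad g=3p-2,\quad \zeta=4\eta p^3g,\quad \omega=(1+\zeta)^{-1/2},\quad v=p\omega .
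\tag{9}
$$

In these variables $P=x/p$ and $E=x^2/(4v^2)$.

We claim that $v^{-2}=p^{-2}+4\eta pg\ge1+\frac{32}9\eta$. Both sides are affine in $\eta$, and the claim is clear at $\eta=0$. At $\eta=3/16$, put $d=1-p$. The left side is then at least $(1+2d+3d^2)+(\frac34-3d)\ge\frac53$, as required. Consequently

$$
v\le1,\qquad \eta v^2\le\tfrac9{80},\qquad \eta v^4\le\tfrac9{128}.
\tag{10}
$$

In particular $E\ge x^2/4$. We also have $\chi_k>-x^2/4$, because

$$
L+\tfrac14x^2=-\partial_y\,y\,\partial_y+\tfrac14(2y-x)^2 .
\tag{11}
$$

Now let $\chi>-x^2/4$. The potential in (7) is positive, so $u_\chi$ is positive and increasing, and $T(\chi)>0$. Set

$$
f=\frac2P\Big(\frac{u_\chi'}{u_\chi}+\frac tP\Big),\qquad \kappa=\frac{2\sqrt{E+\chi}}P .
$$

Equation (7) and the definition of $T$ give

$$
f'=\tfrac12P(\kappa^2-f^2),\qquad f(\pm\infty)=1,\qquad \ln T=\int_{\mathbb R}\tfrac12P(f-1)\,dt .
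\tag{12}
$$

The function $f$ is positive, since at a first zero we would have $f'>0$. By (12),

$$
\tfrac12P(f-\kappa)=\frac{P(f-\kappa)^2}{4f}-\frac{f'}{2f}.
$$

Integrating, we arrive at the exact decomposition

$$
\ln T(\chi)=\int_{\mathbb R}\Big(\sqrt{E+\chi}-\tfrac12P\Big)dt+\int_{\mathbb R}\frac{P(f-\kappa)^2}{4f}\,dt .
\tag{13}
$$

The first integral is thus a lower bound for $\ln T$.

For an upper bound, note that $\frac12P(f-1)\le\frac14P(f^2-1)=(\chi+U)/P-f'/2$. The right side integrates to $2\pi\nu+\pi/\Lambda$. Using $\sqrt{1+z}\ge1+z/2-z^2/2$ in (13) for the opposite direction, we get

$$
0\le2\pi\nu+\frac\pi\Lambda-\ln T(\chi)\le{\rm const}\,\frac{1+\nu^2}\Lambda .
\tag{14}
$$

## III. Entanglement entropy as a function of the position of the cut

**Theorem 2.** *The von Neumann edge entropy satisfies $S_1'(s)<0$ for every real $s$.*

The proof occupies the next two subsections.

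### A. Outer regime: $s\ge-7/4$

The Maclaurin series give ${\rm Ai}(-7/4)=0.3654\ldots$ and ${\rm Ai}'(-7/4)=0.4786\ldots$. Hence ${\rm Tr}\,K_{-7/4}=Y_1=0.481\ldots$. The trace decreases with $s$, so all $\lambda_k$ are below $1/2$ in this regime. Every term of $w_1$ in (3) is then positive.

### B. Inner regime: $s\le-7/4$

By (3), (8) and (13),

$$
w_1\ge\int_{\mathbb R}dt\int\Big(\sqrt{E+\chi}-\tfrac12P\Big)d\mu(\chi).
\tag{15}
$$

The order of integration is immaterial, as the integrand is bounded in modulus by $2|\chi+U|/P$. We expand

$$
\sqrt{1+z}=1+\frac z2-\frac{z^2}8+\frac{z^3}{16}-\frac{5z^4}{128}\mathcal R(z).
$$

With $X=1+z$, the remainder is

$$
\mathcal R(z)=\frac85\,\frac{X+4\sqrt X+5}{(1+\sqrt X)^4}={}_2F_1(1,\tfrac72;5;-z)=\mathbb E\,\frac1{1+\vartheta z},
\tag{16}
$$

where $\vartheta$ has the ${\rm Beta}(\frac72,\frac32)$ distribution.

The polynomial part is integrated exactly by (5). We bound the remainder by a majorant whose integral is controlled, in the manner of the Chebyshev–Markov inequalities. Put

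$$
B=x^4\alpha^2,\qquad C=x^2\alpha\beta,\qquad\text{so that}\quad C^2\le B\rho .
$$

**Lemma 1.** *For $x\ge7/4$ and $E\ge x^2/4$, there is $c\in[0,3]$ such that*

$$
\int\chi^4\,\mathcal R(\chi/E)\,d\mu\le x^2\Big(0.614\,\rho+c\,\eta C+\tfrac45\eta^2B\Big).
\tag{17}
$$

*Proof.* Let $z=4\chi/x^2$ and $v^2=x^2/(4E)\le1$. Convexity gives $\mathcal R(v^2z)\le1-v^2+v^2\mathcal R(z)$. The moment $m_4$ is bounded by the right side of (17) with $c=4/15$. It therefore suffices to treat $v=1$.

*Step 1: a majorant.* We claim that, for $X>0$ and any $Z\ge1$,

$$
\mathcal R(z)\le\frac1{6X}+\frac59+\frac32\Big(\frac{Z-z}{1+Z}\Big)^2 .
\tag{18}
$$

The square is at least $[\max(0,1-X/2)]^2$, so we prove (18) with this smaller quantity in its place.

Let $h(X)=X\mathcal R(X-1)$, for which $h'=\frac85(5+\sqrt X)/(1+\sqrt X)^5$. The last form in (16) shows that $h''''<0$. Hence $h$ lies below its cubic Hermite interpolant with any two double nodes. We choose $X=0.41^2$ and $X=1.3^2$, where

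$$
(h,h')\approx(0.463273,\,1.553180),\qquad (h,h')\approx(1.148887,\,0.156611).
$$

To five decimals the interpolant is $0.16503+2.00504X-1.43208X^2+0.34919X^3$. Rounding each coefficient upwards,

$$
h\le\tfrac16+2.006X-1.432X^2+0.35X^3\le\tfrac16+\tfrac59X+\tfrac32X(1-X/2)^2 .
$$

The second inequality holds because $0.049-0.068X+0.025X^2$ has negative discriminant. This proves the claim for $X\le2$. For $X\ge2$ it follows from the case $X=2$ and $h'\le h'(1)=0.3<5/9$.

*Step 2: the pole term.* Here we use the fact that $L^2a=(2y-x)a$ vanishes at the minimum of the potential in (11). The variational formula for the inverse of a positive operator gives

$$
\begin{aligned}
\int\frac{\chi^4\,d\mu}{\chi+x^2/4}
&=\sup_\phi\Big[2\langle(2y-x)a,\phi\rangle-\langle\phi,(L+\tfrac14x^2)\phi\rangle\Big]\\
&\le\sup_\phi\Big[2\langle a,(2y-x)\phi\rangle-\tfrac14\|(2y-x)\phi\|^2\Big]\le4\rho .
\end{aligned}
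$$

Thus $\int\chi^4X^{-1}d\mu\le x^2\rho$.

*Step 3: the square.* Take $Z=1+15\eta$. From (5),

$$
\begin{aligned}
x^{-2}\!\int\chi^4(Z-z)^2d\mu={}&\Big(\tfrac7{15}+\tfrac{230}{21}\eta-\tfrac{657}7\eta^2\Big)\rho
+\Big(\tfrac4{15}+\tfrac{200}{21}\eta+380\eta^2\Big)\eta C\\
&+\Big(\tfrac45Z^2-4Z-\tfrac{64}7\eta\Big)\eta^2B .
\end{aligned}
$$

The first bracket is at most $(1+Z)^2/8$, since the difference $\frac1{30}-\frac{145}{42}\eta+\frac{6831}{56}\eta^2$ has negative discriminant. The second lies between $0$ and $1.7(1+Z)^2$. The third is negative, since $Z<5$.

We now integrate (18) against $\chi^4d\mu$. The coefficient of $\rho$ is at most $\frac16+\frac59\cdot\frac7{15}+\frac3{16}<0.614$, and $0\le c\le\frac4{27}+2.55<3$. ∎

Inserting (5) and (17) into the expansion of the square root, with $\sqrt E=x/(2v)$, we find

$$
x^5\!\int\Big(\sqrt{E+\chi}-\tfrac12P\Big)d\mu\ \ge\ \Phi\,\rho+\Big(\tfrac23-5c\eta v^4\Big)v^3C+\Big(\tfrac12v-\eta v^5-4\eta^2v^7\Big)B,
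$$

where

$$
\Phi=\frac1{2\eta^2}\Big(\frac1v-\frac1p\Big)-\frac{v^3}{3\eta}+2v^5-3.07\,v^7 .
\tag{19}
$$

By (10), $|\frac23-5c\eta v^4|\le\frac23$. In Appendix A we show that, for $0<\eta\le3/16$,

$$
\int_{\mathbb R}\Phi\,\frac{d\tau}\pi\ge\frac{11}{256},\qquad
\int_{\mathbb R}v^3\frac{d\tau}\pi\le\frac38,\qquad
\int_{\mathbb R}\Big(\tfrac12v-\eta v^5-4\eta^2v^7\Big)\frac{d\tau}\pi\ge\frac25 .
\tag{20}
$$

Since $C^2\le B\rho$, we have $\frac14|C|\le\frac25B+\frac{10}{256}\rho$. Equation (15) now gives

$$
w_1\ \ge\ \frac\pi{x^{9/2}}\Big(\frac{11}{256}\rho-\frac14|C|+\frac25B\Big)\ \ge\ \frac{\pi\rho}{256\,x^{9/2}}\ >0 .
\tag{21}
$$

This completes the proof of Theorem 2. ∎

### C. Towards the bulk: the von Neumann plateaux

The power of $x$ in (21) is optimal.

**Theorem 3.** *As $x=-s\to\infty$,*

$$
-S_1'(s)=\frac\pi{2\sqrt x}\Big(1-\frac7{8x^3}\Big)\Big[{\rm Ai}(s)+\frac{{\rm Ai}'(s)}{4x^2}\Big]^2+\frac{19}{64x^4}+O(x^{-11/2}).
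\tag{22}
$$

*In particular, $-S_1'=(1+\sin\theta)/(4x)+O(x^{-5/2})$, while $\liminf_{s\to-\infty}s^4|S_1'(s)|=19/64$.*

*Proof.* Write $\bar\nu=1+|\nu|$, and suppose first that $|\chi|\le x^2/8$. Then $\kappa$ is bounded above and away from zero. By (12), $f$ lies between the infimum and the supremum of $\kappa$.

Put $d_0=8\chi t/P^4$ and $D=f-\kappa-d_0$. Using $\kappa^2=1+4(\chi+U)/P^2$ in (12), we obtain

$$
D'+\tfrac12P(f+\kappa+d_0)D=-\kappa'-P\kappa d_0-d_0'-\tfrac12Pd_0^2=O(\bar\nu^2P^{-7/2}).
$$

For large $x$, the coefficient of $D$ is at least a positive constant times $P$. Since $D(-\infty)=0$, comparison with multiples of $P^{-9/2}$ gives $D=O(\bar\nu^2P^{-9/2})$. The second integral in (13) is therefore

$$
16\chi^2\int_{\mathbb R}\frac{t^2dt}{P^7}+O(\bar\nu^4x^{-6})=\frac{21\pi\chi^2}{64x^{11/2}}+O(\bar\nu^4x^{-6}).
$$

By Taylor's formula, the first integral equals

$$
\int_{\mathbb R}\Big[\frac{\chi+U}P-\frac{(\chi+U)^2}{P^3}+\frac{2\chi^3+6\chi^2U}{P^5}-\frac{5\chi^4}{P^7}\Big]dt+O(\bar\nu^5x^{-6}).
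$$

These are Beta integrals, given by (A1) below. Adding the two contributions,

$$
\begin{aligned}
\frac{\ln T}\pi={}&\frac1{8x^{3/2}}-\frac{175}{1024x^{9/2}}+\Big(\frac1{x^{1/2}}-\frac{25}{64x^{7/2}}\Big)\chi-\Big(\frac3{8x^{5/2}}-\frac{735}{512x^{11/2}}\Big)\chi^2\\
&+\frac{35\chi^3}{64x^{9/2}}-\frac{1155\chi^4}{1024x^{13/2}}+O(\bar\nu^5x^{-6}).
\end{aligned}
\tag{23}
$$

This estimate remains valid for all $\chi>-x^2/4$. Indeed, if $|\chi|>x^2/8$, every displayed term is $O(\bar\nu^5x^{-6})$, and so is $\ln T$ by (14).

We integrate (23) using (5) and (6). The two terms proportional to $\rho x^{-3/2}$ cancel. The coefficient of $\rho x^{-9/2}$ is $(-175+490+560-539)/1024=21/64$. Since $\alpha=O(x^{-1/4})$ and $\beta=O(x^{1/4})$,

$$
\frac{w_1}\pi=\frac{\alpha^2}{2\sqrt x}\Big(1-\frac{15}{16x^3}\Big)+\frac{\alpha\beta}{4x^{5/2}}+\frac{21\rho}{64x^{9/2}}+O(x^{-11/2}).
$$

Completing the square, with $\beta^2=\rho-x\alpha^2$ and $\rho=\sqrt x/\pi+O(1/x)$, gives (22).

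The remaining statements follow from $\alpha^2=(1+\sin\theta)/(2\pi\sqrt x)+O(x^{-2})$ and from the fact that the square bracket in (22) changes sign between consecutive zeros of ${\rm Ai}'$. ∎

### D. Towards the bulk: the Rényi oscillations

**Theorem 4.** *Fix $q>1$. As $x=-s\to\infty$,*

$$
-S_q'(s)=\frac{4\sqrt x}{q-1}\,\frac{\Gamma(\frac12+\frac1{2q})}{\Gamma(\frac12-\frac1{2q})}\,(8x^{3/2})^{-1/q}\Big[\sin\big(\tfrac43x^{3/2}\big)+o(1)\Big].
\tag{24}
$$

*Hence $S_q$ has infinitely many local maxima and minima.*

The proof uses the Weyl function $M$ of $L$. For $\chi$ outside the spectrum, normalise the solution of $L\Psi=\chi\Psi$ that decays at $+\infty$ by

$$
\Psi=-\ln y+M+o(1),\qquad y\to0 .
$$

Green's identity gives $\int\Psi\psi_k=\psi_k(0)/(\chi_k-\chi)$, and then

$$
M(\chi)-M(\chi')=\sum_k\psi_k(0)^2\Big(\frac1{\chi_k-\chi}-\frac1{\chi_k-\chi'}\Big).
\tag{25}
$$

Define $M_\pm$ in the same way from the solutions that decay as $y\to\pm i\infty$. We regard all three as functions of $\nu$. The following lemma is proved in Appendix B.

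**Lemma 2.** *Fix $0<b<1/2$. The functions $M_\pm$ are analytic for $|{\rm Im}\,\nu|<1/2$. As $x\to\infty$, uniformly for $|{\rm Im}\,\nu|\le b$ and $|{\rm Re}\,\nu|\le\Lambda^{1/8}$,*

$$
M_\pm=-\frac{\Gamma'}\Gamma\big(\tfrac12\mp i\nu\big)-2\gamma_E-\ln(2\sqrt x)\pm\frac{i\pi}2+O(\Lambda^{-1}),
\tag{26}
$$

*where $\gamma_E$ is Euler's constant, and*

$$
M=\frac{M_++\Theta M_-}{1+\Theta},\qquad
\Theta=\frac{\Gamma(\frac12-i\nu)}{\Gamma(\frac12+i\nu)}\,\Lambda^{2i\nu}e^{i\theta}\,[1+o(1)].
\tag{27}
$$

The eigenvalue condition $\Theta=-1$ has the form of Slepian's rule for the sine kernel [17]. Eisler and Peschel [4] fitted such a rule to the spectra of a chain in a linear potential, and they suggested deriving the low-lying edge spectrum from $L$.

*Proof of Theorem 4.* We have $\lambda_ke_q'(\lambda_k)=H(\varepsilon_k/2\pi)$, where

$$
H(\nu)=\frac q{q-1}\,\frac{e^{2\pi(q-1)\nu}-1}{1+e^{2\pi q\nu}} .
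$$

Choose

$$
0<b_0<\frac1{2q}<b<\min\Big(\frac12,\frac3{2q}\Big),
$$

and an integer $n\ge8$ with $2/n<2b-1/q$. Set $H_\Lambda(\nu)=H(\nu)\exp(-\nu^{2n}/\Lambda)$.

On the real axis, $|H|+|H'|\le{\rm const}/(1+e^{2\pi\nu})$. By (14), this is $O(\lambda_k)$ between $\varepsilon_k/2\pi$ and $\nu_k=\chi_k/(2\sqrt x)$. Using (14) again,

$$
|H(\varepsilon_k/2\pi)-H_\Lambda(\nu_k)|\le{\rm const}\,\lambda_k(1+\nu_k^{2n})/\Lambda .
$$

Equations (3), (6) and (25) now yield

$$
w_q=\frac{2\sqrt x}\pi\Big[{\rm Im}\int_{\mathbb R+ib_0}H_\Lambda M\,d\nu+O(\Lambda^{-1})\Big].
\tag{28}
$$

By (25), $M$ maps the upper half-plane into itself. On the line of integration it therefore satisfies $|M|\le{\rm const}\,(1+|\nu|^2)|M(ib_0)|$, and $M(ib_0)=O(\ln\Lambda)$ by Lemma 2. We may thus restrict the integral to $|{\rm Re}\,\nu|\le\Lambda^{1/n}$, with an exponentially small error. The vertical sides in the contour shifts below are exponentially small as well. Split

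$$
M=M_+-(M_+-M_-)\frac\Theta{1+\Theta}.
$$

In the first term we replace $M_+$ by the explicit part of (26), at a cost $O(\Lambda^{1/n-1})$, and move the contour to the real axis. There the imaginary part of the explicit function is $\pi/(1+e^{-2\pi\nu})$. Its product with $H_\Lambda$ is odd, so it contributes nothing.

In the second term we move the contour up to ${\rm Im}\,\nu=b$. In the rectangle that is crossed, Stirling's formula gives

$$
|\Theta|\le{\rm const}\,\big[(1+|\nu|)/\Lambda\big]^{2\,{\rm Im}\,\nu}=o(1),
$$

and (26) gives $M_+-M_-=2\pi i/(1+e^{-2\pi\nu})+O(\Lambda^{-1})$. The shifted integral is thus $O(\Lambda^{2/n-2b})=o(\Lambda^{-1/q})$.

The only pole crossed is $\nu=i/(2q)$, where $H_\Lambda(M_+-M_-)$ has residue $i/(q-1)+o(1)$. Hence

$$
w_q=\frac{4\sqrt x}{q-1}\Big[{\rm Im}\,\Theta\big(i/(2q)\big)+o(\Lambda^{-1/q})\Big],
$$

which is (24) by (27). ∎

The main term of (24) is, to leading order, the $x$-derivative of

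$$
-\frac2{q-1}\,\frac{\Gamma(\frac12+\frac1{2q})}{\Gamma(\frac12-\frac1{2q})}\,\frac{\cos\theta}{\Lambda^{1/q}} .
$$

Up to a constant shift of the phase, this is the unusual correction at a distance $R$ from a hard wall [7,9], where $\Lambda=4k_FR$, $\theta=2k_FR$ and $k_F$ is the Fermi momentum. This provides the connection asked about in Ref. [5].

The two boundaries differ in the ratio $\Lambda/\theta$, which is $2$ at a hard wall and $6$ at a soft edge. The function $\frac16\ln\Lambda-\Lambda^{-1}\cos\theta$ has a slope of one sign, at leading order, exactly when $\Lambda/\theta\ge6$. The soft edge lies on this threshold.

## IV. Conclusions

Among the edge scaling functions with $q\ge1$, the von Neumann entropy is the only monotonic one. Its graph is a staircase whose plateaux have the small but non-zero slope given by (22). For any $q>1$, the oscillation (24) eventually reverses the slope. Both results follow from the exact entanglement Hamiltonian (8).

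Several problems remain open. We have not treated $0<q<1$, where we expect monotonicity. Our statements concern the scaling limit, and it would be interesting to know how far from the edge $S_1$ stays monotonic for a finite number of particles. Finally, the proof of Theorem 2 is quantitative, and we do not know an information-theoretic reason for the inequality.

## Appendix A: The three integrals (20)

We use the variables (9) and

$$
I_n=\int_{\mathbb R}p^n\frac{d\tau}\pi=4^{1-n}\binom{2n-2}{n-1}.
\tag{A1}
$$

In particular, $1024\,(I_5,I_6,I_7)=(280,252,231)$. Since $\eta\le3/16$, we have $-3/64\le\zeta\le3/4$ and $\omega<1.025$.

**The second and third integrals.** Taylor's formula gives $\omega^3\le1-\frac32\zeta+\frac94\zeta^2$. Moreover,

$$
\int p^6g\,\frac{d\tau}\pi=\frac{189}{1024},\qquad \int p^9g^2\,\frac{d\tau}\pi=9I_{11}-12I_{10}+4I_9<0.15 .
$$

Hence

$$
\int v^3\frac{d\tau}\pi\le\frac38-1.1\,\eta+5.4\,\eta^2\le\frac38 .
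$$

From $\omega\ge1-\zeta/2$ we get $\int v\,d\tau/\pi\ge1-\frac{25}{64}\eta>0.926$. By (10), $\eta v^5+4\eta^2v^7\le0.164\,v^3$. The third integral is therefore at least $0.463-0.164\cdot\frac38>\frac25$.

**The first integral.** Define

$$
\varphi_1=\frac{4\omega^2}{(1+\omega)^2},\qquad \varphi_2=\frac{2\omega^2(1+\omega+\omega^2)}{3(1+\omega)} .
$$

Then $\omega^{-1}=1+\zeta/2-\zeta^2\varphi_1/8$ and $\omega^3=1-\frac32\zeta\varphi_2$. Equation (19) becomes

$$
\Phi=\frac{8p^3-6p^2}{3\eta}+p^5\big(-6.07p^2+8p-2+\Delta\big),
$$

where

$$
\Delta=g^2(1-\varphi_1)-2pg(1-\varphi_2)-2(1-\omega^5)+3.07p^2(1-\omega^7).
$$

The first term of $\Phi$ integrates to zero. We show below that $\Delta\ge-1/30$. This gives

$$
1024\int\Phi\,\frac{d\tau}\pi\ge-6.07\cdot231+8\cdot252-\frac{61}{30}\cdot280>44,
$$

as required. We shall use the elementary bounds $\varphi_1\le\omega$ and $\varphi_2\ge\omega^{5/2}$, and also $\varphi_2\le\omega^3$ when $\omega\ge1$.

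*Case $g\le0$.* Put $d=\omega-1\in[0,0.025]$. Then $\omega^3-1\le3.1d$, $\omega^5-1\ge5d$ and $\omega^7-1\le7.55d$. Since $p\le2/3$,

$$
\Delta\ge d\,\big(10-g^2-6.2p|g|-23.2p^2\big)=d\,\big(6-0.4p-13.6p^2\big)\ge-0.008 .
$$

*Case $g\ge0$.* Put $d=1-\omega^5\in[0,0.76]$. Then

$$
1-\omega\ge\frac d5,\qquad 1-\omega^{5/2}\le\frac d2+\frac{d^2}4,\qquad 1-\omega^7\ge\frac{7d}5-\frac{2d^2}5 .
$$

Replacing $3.07$ by $3$ and using $p=(2+g)/3$, we obtain

$$
\Delta\ge d\Big[-\tfrac2{15}+\tfrac65g+\tfrac13g^2-d\Big(\tfrac8{15}+\tfrac{13}{15}g+\tfrac3{10}g^2\Big)\Big].
\tag{A2}
$$

Comparison of logarithmic derivatives shows that $(1+\zeta)^{-5/2}\ge(4-3\zeta)/(4+7\zeta)$ for $0\le\zeta\le3/4$. With $\zeta\le\frac34p^3g$, this gives

$$
d\le\frac{10\zeta}{4+7\zeta}\le\frac{30g}{16p^{-3}+63p-42}\le\frac56g .
$$

The last step uses $16p^{-3}+63p\ge4(16\cdot21^3)^{1/4}>78$.

Since $0\le g\le1$, the bracket in (A2) is at least

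$$
-\tfrac2{15}+\tfrac{34}{45}g-\tfrac7{18}g^2-\tfrac14g^3\ \ge\ -\tfrac2{15}+\tfrac7{60}g .
$$

Therefore $\Delta\ge-\frac56g\big(\frac2{15}-\frac7{60}g\big)\ge-\frac2{63}>-\frac1{30}$. ∎

## Appendix B: The Weyl function

Here we prove Lemma 2. On the ray $y=i\xi/(2\sqrt x)$ with $\xi>0$, the equation $L\Psi=\chi\Psi$ reads

$$
\Big(\mathcal L_0-\frac{i\xi^2}\Lambda\Big)\Psi=0,\qquad \mathcal L_0=-\partial_\xi\,\xi\,\partial_\xi+\frac\xi4-i\nu .
$$

Put $c=\frac12-i\nu$. The decaying solution of $\mathcal L_0\Psi_0=0$ is the confluent hypergeometric function

$$
\Psi_0=e^{-\xi/2}\int_0^\infty e^{-\xi t}t^{c-1}(1+t)^{-c}dt .
$$

It equals $-\ln\xi-\Gamma'(c)/\Gamma(c)-2\gamma_E+o(1)$ at the origin, and it is asymptotic to $\Gamma(c)\xi^{-c}e^{-\xi/2}$ at infinity. Its modulus is at most its value for $c=\frac12-b$, so $\|\xi^2\Psi_0\|=O(1)$ uniformly in the strip.

**Behaviour at the origin.** The operator $-\partial_\xi\xi\partial_\xi+\xi/4$ has ground state $e^{-\xi/2}$, with energy $1/2$. Thus the real part of $\mathcal L_0-i\xi^2/\Lambda$ is at least $\frac12-b$. By the Lax–Milgram lemma, its inverse is uniformly bounded and analytic in $\nu$. The required solution is

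$$
\Psi_+=\Psi_0+\frac i\Lambda\Big(\mathcal L_0-\frac{i\xi^2}\Lambda\Big)^{-1}\xi^2\Psi_0 .
$$

Green's identity gives

$$
(\Psi_+-\Psi_0)(0)=\frac i\Lambda\int_0^\infty\xi^2\Psi_0\Psi_+\,d\xi=O(\Lambda^{-1}).
$$

Since $\ln\xi=\ln y+\ln(2\sqrt x)-i\pi/2$, this proves (26) for $M_+$. The other sign follows from $\Psi_-(y,\nu)=\overline{\Psi_+(\bar y,\bar\nu)}$.

**Comparison up to $\xi_1=\Lambda^{1/3}$.** Let $\Psi$ be $\Psi_0$ or $\Psi_+$, and put $j=e^{\xi/2}|\Psi|$. Kato's inequality gives $(\xi e^{-\xi}j')'\ge0$ in the sense of distributions. If $j'$ were positive anywhere, $\Psi$ would grow exponentially. So $j$ is non-increasing, and in particular $\Psi$ has no zeros.

Integrating the Wronskian identity from $\xi$ to infinity, we find

$$
\Big|\frac d{d\xi}\ln\frac{\Psi_+}{\Psi_0}\Big|\le\frac1{\Lambda\xi}\int_\xi^\infty t^2e^{\xi-t}dt=\frac{\xi+2+2/\xi}\Lambda .
$$

At $\xi=1/\Lambda$, the Frobenius expansions show that both functions equal $\ln\Lambda-\Gamma'(c)/\Gamma(c)-2\gamma_E+o(1)$. This has modulus at least $\frac12\ln\Lambda$ for large $\Lambda$. Hence $\Psi_+(\xi_1)/\Psi_0(\xi_1)=1+o(1)$, uniformly in $\nu$.

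**The range $\xi\ge\xi_1$.** The function $\phi=\sqrt\xi\,\Psi_+$ satisfies

$$
\phi''=\Big(V-\frac1{4\xi^2}\Big)\phi,\qquad V=\frac{r^2}4-\frac{i\nu}\xi,\qquad r=\sqrt{1-4i\xi/\Lambda}.
$$

Here ${\rm Re}\,V\ge1/5$ for large $\Lambda$. By the Liouville–Green theorem [15, Chap. 6], $\phi$ is a constant times $V^{-1/4}\exp(-\int\sqrt V)$, with a relative error of the order of

$$
\int_{\xi_1}^\infty\Big(|V^{-1/4}(V^{-1/4})''|+\xi^{-2}|V|^{-1/2}\Big)d\xi=O(\xi_1^{-1}).
$$

Furthermore $\sqrt V=r/2-i\nu/(\xi r)+O(|\nu|^2/\xi^2)$, and $|\nu|^2/\xi_1=o(1)$.

The same argument with $r=1$ gives $\Psi_0(\xi_1)=\Gamma(c)\xi_1^{-c}e^{-\xi_1/2}[1+o(1)]$. Integrating $\sqrt V$ and matching at $\xi_1$, we obtain

$$
\Psi_+=\Gamma(c)\,(\xi r)^{-1/2}\Big[\frac{4\xi}{(1+r)^2}\Big]^{i\nu}e^{i\Lambda(1-r^3)/12}\,[1+o(1)],
$$

uniformly for $\xi\ge\xi_1$. Letting $\xi\to\infty$ gives $\Psi_\pm\sim N_\pm\,y^{-3/4}\exp[\frac23(y-x)^{3/2}]$, with

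$$
N_\pm=\pm\frac i{\sqrt2}\,\Gamma\big(\tfrac12\mp i\nu\big)\,\Lambda^{\pm i\nu}e^{-\pi\nu/2}e^{\pm i\theta/2}\,[1+o(1)].
$$

A recessive solution keeps its asymptotic form in the two adjacent Stokes sectors [15, Chap. 7]. Both expansions therefore hold on the positive real axis as well. The growing parts cancel there in $\Psi_++\Theta\Psi_-$, where $\Theta=-N_+/N_-$. Consequently $\Psi=(\Psi_++\Theta\Psi_-)/(1+\Theta)$, which proves (27). ∎
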